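# Volume Growth Governs a First-Order Primal-Dual Algorithm for MRF Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of the graph determines how long the first-order primal-dual (FPD) algorithm of Chambolle and Pock needs to find a MAP labeling, when the LP relaxation is tight with margin $\delta$. The answer is the volume of balls of radius about $1/\delta$. On graphs of subexponential growth, the unmodified iteration converges geometrically at every node, at a rate independent of the model size. On $D$-dimensional grids, $D\ge2$, halving the distance to the solution set takes $\Theta(\delta^{-(D+1)})$ iterations in the worst case. After a further factor $O(\log(1/\delta))$, all labels are permanently correct. On a class of bounded-degree graphs, FPD is polynomial in $1/\delta$ if and only if the class has polynomial growth. In particular, at margin $1/\log n$ it needs polylogarithmically many iterations on any square grid, but can need $n$ iterations on a binary tree with $n$ nodes.

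**Keywords:** graphical model, MAP inference, LP relaxation, primal-dual method, iteration complexity, volume growth.

## 1 Introduction

### 1.1 Overview

Consider a Markov random field (MRF) on a connected hypergraph $\mathcal G=(\mathcal V,\mathcal F)$ with finite state sets $\mathcal X_v$ and a unary factor at each node. A maximum-a-posteriori (MAP) labeling minimizes
$$E(x;\theta)=\sum_{a\in\mathcal F}\theta_a(x_a).\tag{1}$$
Schmidt, Savchynskyy, Kappes and Schnörr [1] applied the FPD algorithm [2] to the local polytope relaxation of (1). Among their test cases are LP-tight models, obtained by hiding a trivial problem behind a reparametrization. We study how long FPD needs to undo such a reparametrization, and how this time depends on $\mathcal G$.

### 1.2 Related Work and Motivation

The graph enters [1] in two ways. Its maximal degree bounds the step size. Its size slows FPD down in the experiments, which is attributed there to slow propagation of information. This suggests that, for a given degree, graphs of small diameter are the favourable ones.

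Existing theory does not decide the matter. The $O(1/t)$ rate of [2] controls an average over nodes, and needs a number of iterations proportional to $|\mathcal V|$ to exclude a single wrong label. On linear programs FPD, also known as PDHG, converges linearly, with a halving time of order $\alpha^{-2}$ for an error-bound modulus $\alpha$ [3, 4]. It also identifies the optimal support in finite time [4, 5, 6]. These identification bounds involve global moduli and Euclidean norms of the whole solution. The explicit bound of [7] for restarted PDHG assumes a unique dual solution, and for a 0/1 optimum it is at least the size of the support. For smooth message passing on tight relaxations, the recovery bounds of [8, 9] are polynomial in the model size.

Size-independent rates are known in other settings. Jacobs et al. [10] treat mesh refinement, using a global linear solve in each step. Rebeschini and Tatikonda [11] treat local perturbations of strongly convex flow problems. We know of no earlier size-independent bound for exact MAP recovery by FPD, and of no lower bound in terms of volume growth.

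Several of our tools are borrowed. The margin is a variant of the dual margin in [12]. Proposition 1 is the usual proximal-point identity [13]. Exponentially weighted energies are standard for dissipative equations on unbounded domains [14]. The decay of a pseudo-inverse is proved as in [15], and the idea of halving a marginal by a gadget is taken from [16].

### 1.3 Contribution

- For arbitrary bounded potentials on graphs of subexponential growth, all entries of all FPD iterates are bounded independently of the model size (Theorem 1).
- For models with a margin, of arbitrary order, FPD has a size-independent linear rate (Theorem 2). At a single node it suffices that the margin holds nearby, even if the relaxation is not tight elsewhere (Theorem 3).
- We construct slow models on every graph (Theorem 4). They show that our rate is optimal on grids, and they characterize the graph classes on which FPD is polynomial in $1/\delta$.

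## 2 Methods

### 2.1 LP Relaxation and Margin

The relaxation is
$$\min_{\mu\ge0}\ \langle\theta,\mu\rangle\quad\text{s.t.}\quad L\mu=c.\tag{2}$$
For nodes $v$ and non-unary factors $b\ni v$, its constraints are
$$(L\mu)_v=\sum_x\mu_v(x)=1,\qquad (L\mu)_{vb}(x)=\sum_{x_b:\,x_v=x}\mu_b(x_b)-\mu_v(x)=0 .$$
The *slack* of a dual vector $\nu$ is $\sigma(\nu)=\theta-L^\top\nu$. Given a labeling $x^*$, let $\mu^*$ be its indicator vector and $S=\{(a,x_a^*):a\in\mathcal F\}$ the support of $\mu^*$. The model has *margin* $\delta\in(0,1]$ if some slack $\sigma^*$ satisfies
$$\sigma^*=0\ \text{ on }S,\qquad \sigma^*\ge\delta\ \text{ off }S.\tag{3}$$
Then $\mu^*$ is the unique solution of (2), and the dual solutions form the set
$$\mathcal N=\{\pi:\ \sigma(\pi)\ge0,\ \sigma(\pi)=0\text{ on }S\}.$$

By strict complementarity, every model whose relaxation has a unique and integral solution has a positive margin. The generator of [1] yields margin $\delta$ if the selected entries are set at least $\delta$ below the others.

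### 2.2 Primal-Dual Iteration Scheme

One pass of FPD performs, in this order,
$$\mu^+=\big[\mu+\tau(L^\top\zeta-\theta)\big]_+,\qquad \nu^+=\nu-\tau(L\mu^+-c),\qquad \zeta^+=2\nu^+-\nu.\tag{4}$$
We assume $\tau\|L\|\le\beta<1$. Norms without a subscript are Euclidean.

After one pass we have $\zeta=\nu-\tau(L\mu-c)$, so the state reduces to $z=(\mu,\nu)$. We call the result of the first pass $z^0$. Put $Q=I-\tau^2L^\top L$. For $t\ge1$, (4) is equivalent to
$$Q(\mu^t-\mu^{t-1})=\tau\big(s^t-\sigma(\nu^t)\big),\qquad \nu^t-\nu^{t-1}=-\tau(L\mu^t-c),\tag{5}$$
where $\mu^t,s^t\ge0$ and $\mu_i^ts_i^t=0$ for all $i$. Here $\tau s^t$ is the amount added by the projection.

The norm $\|z\|_Q^2=\langle\mu,Q\mu\rangle+\|\nu\|^2$ is equivalent to the Euclidean one. Let $\rho_t=\|z^t-z^{t-1}\|_Q$.

**Proposition 1** *If $\sigma(\pi)=0$ on $S$ and $z^*=(\mu^*,\pi)$, then*
$$\|z^t-z^*\|_Q^2+\rho_t^2+2\tau\big(\langle s^t,\mu^*\rangle+\langle\sigma(\pi),\mu^t\rangle\big)=\|z^{t-1}-z^*\|_Q^2.\tag{6}$$

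Indeed, (5) gives $\langle z^t-z^{t-1},z^t-z^*\rangle_Q=\tau\langle s^t-\sigma(\pi),\mu^t-\mu^*\rangle$, and $\langle s^t,\mu^t\rangle=\langle\sigma(\pi),\mu^*\rangle=0$.

Let $\Delta_t$ be the $Q$-distance from $z^t$ to $\{\mu^*\}\times\mathcal N$. It is nonincreasing by (6). We use three measures of progress.

- The *halving time* $T_{\rm half}$ is the least $T$ such that $\Delta_{t+T}\le\Delta_t/2$ for all $t$.
- The *settling time* $T_{\rm set}$ is the least $T$ such that $\|\mu^t-\mu^*\|_\infty<1/2$ for all $t\ge T$. From then on, rounding returns $x^*$.
- The *duality gap* $\mathrm{gap}^t$ is that of [1]. Its upper bound projects the unary blocks of $\mu^t$ onto simplices and completes them optimally to a feasible point. Its lower bound is $\langle c,\nu^t\rangle+\sum_a\min_{x_a}\sigma(\nu^t)_a(x_a)$.

### 2.3 Size-Independent Bounds

Two nodes are adjacent if they share a factor. In this subsection we assume the following.

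- Each node has at most $K$ states and lies in at most $d$ non-unary factors. Each factor has at most $d$ nodes.
- $\|\theta\|_\infty\le B$ and $\|z^0\|_\infty\le B$.
- Every ball of radius $r$ has at most $f(r)$ nodes, where $r^{-1}\log f(r)\to0$.

The symbols $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $K,d,B,f,\tau,\beta$, and never on $|\mathcal V|$, $\delta$ or $t$. All theorems are proved in Section 5.

The first statement does not require tightness.

**Theorem 1** *For all $t$ we have $\|z^t\|_\infty\le C$.*

Define the discounted volume
$$W(\eta)=\eta^{-2}+\eta\sum_{r\ge0}f(r)e^{-\eta r}.$$
If $f(r)\le C(1+r)^D$ with $D\ge2$, then $W(\eta)\le C\eta^{-D}$ for $\eta\le1$.

**Theorem 2** *If the model has margin $\delta$, then*
$$T_{\rm half}\le T_\delta:=C\,\frac{W(\kappa\delta)}{\delta},\qquad \mathrm{gap}^t\le C\,|\mathcal V|\,2^{-t/T_\delta}.$$

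Theorem 2 concerns a norm over the whole graph. Together with Theorem 1 it gives an estimate at each node.

**Theorem 3** *Let $\theta'$ be potentials on $\mathcal G$ with $\|\theta'\|_\infty\le B$, margin $\delta$ and solution $\mu^*$. Suppose $\theta$ agrees with $\theta'$ on all factors that meet the ball of radius $3k$ around $v$. Then the iterates for $\theta$ satisfy*
$$\|\mu_a^t-\mu_a^*\|\le C\sqrt{f(3k)}\;2^{-k/T_\delta}\qquad\text{for all }t\ge k\text{ and all }a\ni v.\tag{7}$$

The right-hand side tends to zero as $k\to\infty$. Taking $\theta'=\theta$ therefore bounds $T_{\rm set}$ independently of $|\mathcal V|$. For polynomial growth of degree $D\ge2$ we obtain
$$T_{\rm half}\le C\delta^{-(D+1)},\qquad T_{\rm set}\le C\delta^{-(D+1)}\log(2/\delta).\tag{8}$$

**Remark 1** Outside the ball, $\theta$ may be frustrated and have fractional LP solutions. Information from there does reach $v$ after enough iterations. Nevertheless, (7) holds for all later times.

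## 3 Worst-Case Results

**Test Cases.** Let $\mathcal G$ now be any graph of degree at most $d$, with no growth assumption. A *funnel* is an oriented subgraph with two parts:

- a chain of $J\ge0$ four-cycles, of which the $j$-th consists of two directed paths of length two from $o_{j-1}$ to $o_j$;
- a tree with $N$ nodes and depth $r$, directed away from its root $o_J$.

The cycles and the tree share only the indicated nodes. We write $o=o_0$.

Number the arcs leaving each node by $1,2,\dots$. All nodes have states $0,\dots,K-1$, where $K$ exceeds every out-degree. Two kinds of entries are *penalized*:

- the pair $(x_u,x_v)=(i,0)$ on the $i$-th arc $u\to v$ leaving $u$;
- every nonzero state of a funnel node that is not the number of one of its arcs.

Thus a nonzero node must point to a nonzero successor. For $0<\delta\le1/(2^J+r)$ and $\gamma=A2^{-J}$, set
$$\theta_a(x_a)=\delta\,[x_a\ne0]+A\,[x_a\text{ penalized}]-\gamma\,[a=\{o\},\,x_a\neq0].\tag{9}$$

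**Theorem 4** *There is a constant $A=A(K,d,\tau,\beta)$ such that the following holds whenever $N\ge A$. The model (9) has margin $\delta$, with $x^*=0$. Start (4) at $(\mu,\nu,\zeta)=(\mu^*,0,0)$, or at $(0,0,0)$ if $|\mathcal V|\le4N$. Put $T=2^JN$. Then*

1. *$\Delta_t>\Delta_0/2$ and $\mathrm{gap}^t\ge\delta$ for all $t\le2T$;*
2. *$\mu_a^t(x_a^*)=0$ for some factor $a$ and some $t\in(T,2T]$.*

*In particular, $T_{\rm half}>T$ and $T_{\rm set}>T$.*

The reason is that refuting the reward at $o$ requires large dual variables throughout the tree. The iteration can build them up only at a total rate of order $2^{-J}$.

**Grid problems.** In the grid $\{0,\dots,M-1\}^D$ take $J=\lfloor\log_2M\rfloor$ and $o_j=(j,j,0,\dots,0)$. Span the box in which the first two coordinates are at least $J$ by a tree whose arcs increase one coordinate. For $M\ge4$ we have $N\ge M^D/4$ and $r\le DM$, and all out-degrees are at most $D$. Hence every $\delta\le1/((D+1)M)$ is admissible, and $T\ge M^{D+1}/8$. Together with (8), this proves:

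**Corollary 1** *Fix $D\ge2$, $K\ge D+1$ and a sufficiently large $B$. Over $D$-dimensional grid models of all sizes with margin $\delta$, as $\delta\to0$,*
$$\sup T_{\rm half}=\Theta\big(\delta^{-(D+1)}\big),\qquad \kappa\,\delta^{-(D+1)}\le\sup T_{\rm set}\le C\delta^{-(D+1)}\log(1/\delta).$$

**Remark 2** In these grid models, the point $(\mu^*,0)$ violates the optimality conditions only at $o$, and only by $O(\delta)$. By the proof of Theorem 4, its distance to the solution set is $\Omega(\delta^{-D/2})$. Any error-bound modulus valid at this point is therefore $\alpha=O(\delta^{1+D/2})$. So the $\alpha^{-2}$ estimates of [3, 4] cannot give less than $\delta^{-(D+2)}$, even with the exact modulus.

**Dependence on the graph.** In an arbitrary graph, take $J=0$ and a breadth-first tree of a ball of radius $r$. At margin $1/(r+1)$, the settling time then exceeds the number of nodes in the ball, provided this number is at least $A$. Together with (8), this proves:

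**Corollary 2** *Fix a class of graphs of degree at most $d$, a number of states $K\ge d+1$ and a sufficiently large $B$. The worst-case settling time over the class is bounded by a polynomial in $1/\delta$ if and only if the sizes of balls are uniformly bounded by a polynomial in the radius.*

**Trees and expanders.** If a bounded-degree graph with $n$ nodes has diameter $O(\log n)$, the ball can be the whole graph. From the zero start, FPD then needs more than $n$ iterations at margin $\Omega(1/\log n)$, although information crosses the graph in $O(\log n)$ iterations. This includes the complete binary tree with three states. With the same margin and the same bound on the potentials, every square grid settles in $O(\log^3n\,\log\log n)$ iterations.

## 4 Conclusion

For tight relaxations, the worst-case running time of FPD is governed by the number of nodes within distance about $1/\delta$. Large grids are not intrinsically slow, whereas graphs of small diameter can be. On grids we determined the halving time up to a constant and the settling time up to one logarithm.

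We have not optimized the dependence of the constants on $K$, $d$ and $B$. The lower bounds concern iteration (4), and make no claim about restarted or preconditioned variants. Whether the logarithm in (8) is necessary remains open.

## 5 Appendix

**Local operators.** Assign a *site* in $\mathcal V$ to every coordinate. The dual blocks $\nu_v$ and $\nu_{vb}$ have site $v$. A primal block $\mu_a$ has some fixed node of $a$ as its site. Each site carries at most $C$ coordinates, and $L$ links only sites at distance at most one. A matrix is *local* if its entries are bounded by $C$ and vanish between sites at distance more than $C$.

A function $p\ge0$ on $\mathcal V$ is *$\eta$-regular*, where $\eta\le1$, if $p(u)\le e^\eta p(v)$ for all adjacent $u,v$. An example is $\omega_v=e^{-\eta\,\mathrm{dist}(v,\cdot)}$, whose values sum to at most $W(\eta)$. Sums and maxima of $\eta$-regular functions are $\eta$-regular. We read $p$ as a vector through the sites. Products, maxima and absolute values of vectors are entrywise.

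If $M$ is local, then $|(pM-Mp)_{ij}|\le C\eta\min(p_i,p_j)$. Hence
$$\|(pM-Mp)x\|_q\le C\eta\|px\|_q\quad(q=1,2),\qquad |(pM-Mp)x|\le C\eta\|x\|_\infty\,p.\tag{10}$$

We need three properties of $L$. First, the masses $m_a(y)=\sum_{x_a}y_a(x_a)$ of a primal vector satisfy $m_v(y)=(Ly)_v$ and $m_b(y)=(Ly)_v+\sum_x(Ly)_{vb}(x)$. So, for $q=2,\infty$,
$$\|m(y)\|_q\le C\|Ly\|_q,\qquad\text{and}\qquad \|y\|_q\le C\|Ly\|_q\ \text{ if }y\ge0.\tag{11}$$

Second, for a fixed labeling $x^*$ define a local matrix $R$ by
$$(Rh)_{vb}(x)=h_b(x,x^*_{b\setminus v})-\Big(1-\frac1{|b|}\Big)h_b(x_b^*),\qquad (Rh)_v=h_v(x_v^*)+\sum_{b\ni v}\frac{h_b(x_b^*)}{|b|}.$$
Substituting $(L^\top\nu)_b(x_b)=\sum_{v\in b}\nu_{vb}(x_v)$ and $(L^\top\nu)_v(x)=\nu_v-\sum_{b\ni v}\nu_{vb}(x)$ gives
$$L^\top RL^\top=L^\top.\tag{12}$$

Third, by (12) every $\nu\in\operatorname{range}L$ is orthogonal to $\nu-RL^\top\nu$, so $\|\nu\|\le C\|L^\top\nu\|$. Consequently the series
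$$H=\tau^2\sum_{k\ge0}(I-\tau^2LL^\top)^kL$$
converges, and $HL^\top$ is the orthogonal projector onto $\operatorname{range}L$. The $k$-th term has norm at most $C(1-\kappa)^k$ and links only sites at distance at most $2k+1$. Thus $|H_{ij}|\le Ce^{-\kappa\,\mathrm{dist}(i,j)}$. By subexponential growth, for $\eta$-regular $p$ with $\eta$ below a constant,
$$\|Hh\|_\infty\le C\|h\|_\infty,\qquad \|pHh\|_1\le C\|ph\|_1.\tag{13}$$

**Proof of Theorem 1.** Let $p=\omega_v$ for an arbitrary node $v$. In each step, $\eta$ is eventually fixed as a small constant. Then $\|p\|$ and $\|p\|_1$ are bounded by constants.

*Step 1: increments.* For $t\ge1$ put $u=z^{t+1}-z^t$, $u^-=z^t-z^{t-1}$ and $a=u-u^-$. By (5),
$$Qa_\mu=\tau(L^\top u_\nu+s^{t+1}-s^t),\qquad a_\nu=-\tau Lu_\mu.\tag{14}$$
Pair (14) with $p^2u$. We have $u_\mu(s^{t+1}-s^t)\le0$ entrywise, and the terms containing $L$ cancel up to commutators. By (10),
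$$\|pu\|_Q^2-\|pu^-\|_Q^2=2\langle pu,pa\rangle_Q-\|pa\|_Q^2\le-\kappa\|pa\|^2+C\eta\big(\|pu\|^2+\|pa\|^2\big).\tag{15}$$

Next pair the first equation of (14) with $p^2\mu$, where $\mu=\mu^{t+1}$. Since $\mu(s^{t+1}-s^t)\le0$ and $u_\nu=-\tau(L\mu-c)$, we get
$$\|Lp\mu\|^2\le C\|p\mu\|\big(\|pa\|+\|p\|+\eta\|p\mu\|\big).$$
For small $\eta$, (11) gives $\|p\mu^{t+1}\|\le C(\|pa\|+\|p\|)$. Since $L\mu^t=L\mu^{t+1}+a_\nu/\tau$, (10) and (11) give the same bound for $\|p\mu^t\|$. Therefore $\|pu\|\le C(\|pa\|+\|p\|)$.

For small $\eta$, the right-hand side of (15) is thus at most $-\kappa\|pu\|^2+C\|p\|^2$. It follows that $\|pu\|_Q\le\max(\|pu^-\|_Q,C)$. The first increment is bounded entrywise and $v$ is arbitrary, so all increments are bounded entrywise. Now (5) and (11) yield
$$\|\mu^t\|_\infty\le C,\qquad \|L^\top\nu^t+s^t\|_\infty\le C.\tag{16}$$

*Step 2: dual variables.* The component of $\nu^t$ in $\ker L^\top$ is constant in time and does not affect the iteration. It is bounded by (13). We may therefore assume $\nu^t=HL^\top\nu^t$. Then (13) and (16) give
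$$\|p\nu^t\|_1\le C\big(\|ps^t\|_1+\|p\|_1\big).\tag{17}$$

Let $\bar\mu$ be uniform on each factor, so that $L\bar\mu=c$ and $\bar\mu\ge\kappa$. Put $\Phi_t=\langle p\nu^t,\nu^t\rangle$. By (10), (16) and $s^t\mu^t=0$,
$$\Phi_t-\Phi_{t-1}\le-2\tau\langle p\nu^t,L(\mu^t-\bar\mu)\rangle\le-2\tau\langle ps^t,\bar\mu\rangle+C\|p\|_1+C\eta\|p\nu^t\|_1 .$$
By (17), for small $\eta$ this is at most $C-\kappa\|p\nu^t\|_1$. So either $\Phi_t\le\Phi_{t-1}$, or $\|p\nu^t\|_1\le C$ and hence $\Phi_t\le C\|\nu^t\|_\infty$. As $\Phi_0\le C$ and $v$ is arbitrary, $Z=\max_{k\le t}\|\nu^k\|_\infty$ satisfies $Z^2\le C+CZ$. ∎

**The dual solution set.** Assume margin $\delta$. For a primal vector $y$, let $y^\circ$ denote $y$ with its entries on $S$ set to zero.

**Lemma 1** *Let $\pi\in\mathcal N$ and $g(\pi)=R(\sigma^*-\sigma(\pi))$. Then $\|\sigma(\pi)\|_\infty\le C$ and $\|g(\pi)\|_\infty\le C$. Moreover, if $\eta=\kappa\delta$, $p$ is $\eta$-regular and $y^\circ\ge0$, then*
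$$\tfrac\delta2\langle p,y^\circ\rangle\le\langle p\,\sigma(\pi),y\rangle+\langle p\,g(\pi),Ly\rangle.\tag{18}$$

*Proof.* Put $\hat\pi_{vb}(x)=\pi_{vb}(x)-\pi_{vb}(x_v^*)$. Comparing the slack at $(x,x^*_{b\setminus v})$ with that at $x_b^*$ gives $\hat\pi_{vb}(x)\le2B$. Comparing unary slacks gives $\sum_{b\ni v}\hat\pi_{vb}(x)\ge-2B$. Hence $|\hat\pi|\le2Bd$. Since $\sigma(\pi)$ vanishes on $S$, it is bounded. The same holds for $\sigma^*$, and therefore for $g=g(\pi)$.

By (12), $L^\top g=\sigma^*-\sigma(\pi)$. By the definition of $R$, we have $g_v=0$ and $g_{vb}(x_v^*)=0$. So the vector $p\sigma(\pi)+L^\top pg$ vanishes on $S$. Off $S$ it equals $p\sigma^*+(L^\top p-pL^\top)g$, which by (10) is at least $(\delta-C\eta)p\ge\delta p/2$. Pairing it with $y$ gives (18). ∎

In particular, $\nu^*=R(\theta-\sigma^*)$ belongs to $\mathcal N$ and satisfies $\|\nu^*\|_\infty\le C$.

**Proof of Theorem 2.** Fix $\eta=\kappa\delta\le\delta$ as in Lemma 1. Put $W=W(\eta)$, $X=W/\delta$ and $\Delta=\Delta_0$. Since $W\ge\delta^{-2}$, we have $1/\delta\le X^{1/3}$. For a large integer $A$, let
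$$\ell=\lceil A\sqrt X\rceil,\qquad T=A^2\ell^2\le4A^4X.$$
The constants below do not depend on $A$. We show that $\Delta_T\le\Delta/2$. The bounds of Theorem 1 hold at all times, so the same argument applies from any starting time.

*Step 1: consequences of (6).* Let $\pi^t$ be the Euclidean projection of $\nu^t$ onto $\mathcal N$, and let $w^t=\nu^t-\pi^t$. Put
$$Y^t=\sum_{k=1}^t(\mu^k-\mu^*),\qquad U=(Y^{2T})^\circ .$$
Then $\tau LY^t=\nu^0-\nu^t$. Summing (6) with $\pi=\pi^0$ gives
$$\sum_{t\ge1}\rho_t^2+\sum_{t\ge1}\langle s^t,\mu^*\rangle+\langle\sigma(\pi^0),U\rangle\le C\Delta^2,\qquad \|\nu^t-\nu^0\|\le2\Delta.\tag{19}$$
Applying (18) to $Y^{2T}$, we obtain for every $\eta$-regular $p$
$$\delta\langle p,U\rangle\le C\big(\|p\|_\infty\Delta^2+\|p\|\Delta\big).\tag{20}$$

For $k\le t$, convexity of $\mathcal N$ gives $\|\nu^t-\pi^k\|^2\ge\|w^t\|^2+\|\pi^t-\pi^k\|^2$. With (6) this yields
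$$\|\pi^t-\pi^k\|^2\le\Delta_k^2-\Delta_t^2.$$
We now use the dyadic argument of Rademacher and Menshov. For each $j$, the squared norms of the vectors $\pi^{(i+1)2^j}-\pi^{i2^j}$ sum to at most $\Delta^2$. Hence the entrywise maximum of their absolute values has norm at most $\Delta$. Each $\pi^t-\pi^0$ is a sum of such vectors, at most one for each $j$. Therefore
$$h:=|w^0|+\max_{t\le T}|\pi^t-\pi^0|\qquad\text{satisfies}\qquad\|h\|\le C\Delta\log T.\tag{21}$$

*Step 2: multipliers of the projection.* The optimality conditions for $\pi^t$ provide a primal vector $\xi^t$ with
$$w^t=L\xi^t,\qquad (\xi^t)^\circ\ge0,\qquad \xi^t\sigma(\pi^t)=0.$$
Since $w^t=HL^\top w^t=H(\sigma(\pi^t)-\sigma(\nu^t))$, Theorem 1 and Lemma 1 give $\|w^t\|_\infty\le C$.

For a vector $y\ge0$ define $\Omega y(v)=\langle\omega_v,y\rangle$. This function is $\eta$-regular, and $\|\Omega y\|_q\le CW\|y\|_q$ for $q=1,2,\infty$. By (18),
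$$\tfrac\delta2\,\Omega(\xi^t)^\circ(v)\le\langle\omega_v\,g(\pi^t),w^t\rangle\le C\,\Omega|w^t|(v).\tag{22}$$
Using (11) for the entries of $\xi^t$ on $S$, we conclude that
$$\|\Omega(\xi^t)^\circ\|_\infty\le CX,\qquad \|\Omega(\xi^t)^\circ\|\le CX\Delta,\qquad \|\xi^t\|_\infty\le CX.\tag{23}$$

The key point is that the maximum over time, $P=\max_{t\le T}\Omega(\xi^t)^\circ$, obeys almost the same Euclidean bound. Split the middle term of (22) as
$$\langle\omega_v(g(\pi^t)-g(\pi^0)),w^t\rangle+\langle\omega_vg(\pi^0),\,w^0+\pi^0-\pi^t\rangle-\tau\langle\omega_vg(\pi^0),LY^t\rangle .$$
The first two terms are at most $C\,\Omega h(v)$, because $g(\pi^t)-g(\pi^0)=RL^\top(\pi^t-\pi^0)$ and $RL^\top$ is local. By (18) applied to $Y^t$, the third term is at most $\tau\,\Omega(\sigma(\pi^0)U)(v)$. Since also $\delta P\le CW$, we get
$$\delta P\le C\,\Omega h+C\min\{W,\ \Omega(\sigma(\pi^0)U)\}.$$
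The minimum has squared norm at most $W\|\Omega(\sigma(\pi^0)U)\|_1$, which is at most $CW^2\Delta^2$ by (19). With (21) we obtain $\|P\|\le CX\Delta\log T$. Then (20) gives
$$\langle P,U\rangle\le CX^{4/3}\Delta^2\log T.\tag{24}$$

*Step 3: the dual distance.* For $k>t$, complementarity gives
$$-\langle\xi^t,\sigma(\nu^k)\rangle=\langle w^t,\nu^k-\pi^t\rangle\ge\tfrac12\|w^t\|^2-\tfrac12\|\nu^k-\nu^t\|^2.$$
Sum over $k=t+1,\dots,t+\ell$ and use (5):
$$\ell\|w^t\|^2\le\sum_k\|\nu^k-\nu^t\|^2-2\sum_k\langle\xi^t,s^k\rangle+\frac2\tau\langle\xi^t,Q(\mu^{t+\ell}-\mu^t)\rangle.\tag{25}$$
We sum (25) over $t=1,\dots,T$. By Cauchy–Schwarz and (19), the first term contributes at most $C\ell^3\Delta^2$. Since $\xi^ts^k\ge0$ off $S$, we have $-\langle\xi^t,s^k\rangle\le CX\langle s^k,\mu^*\rangle$. So the second term contributes at most $C\ell X\Delta^2$.

For the third term, write $\xi=\xi^t$ and $y=\mu^k-\mu^*$ with $k\in\{t,t+\ell\}$. Replacing $Q$ by $I$ changes $\langle\xi,Qy\rangle$ by $\tau^2|\langle w^t,Ly\rangle|\le C\Delta^2$. Furthermore,
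$$\langle\xi,y\rangle=\langle\xi^\circ,y^\circ\rangle+\sum_a\Big(m_a(\xi^\circ)m_a(y^\circ)+m_a(\xi)\,y_a(x_a^*)-m_a(\xi^\circ)m_a(y)\Big).$$
Here $m_a(\xi^\circ)$ is at most the value of $\Omega\xi^\circ\le P$ at the site of $a$. By (11), $\|m(\xi)\|\le C\Delta$ and $\|m(y)\|\le C\rho_k$. With (23) it follows that
$$|\langle\xi,Qy\rangle|\le2\langle P,(\mu^k)^\circ\rangle+C\Delta^2+CX\Delta\rho_k .$$
Using (24) and $\sum_{k\le2T}\rho_k\le C\sqrt T\Delta$, we arrive at
$$\ell\sum_{t=1}^T\|w^t\|^2\le C\Delta^2\Big(\ell^3+\ell X+X^{4/3}\log T+T+X\sqrt T\Big).$$
Divide by $\ell T=A^2\ell^3$, and use $X\le\ell^2/A^2$ and $\ell\ge A$. This gives
$$\frac1T\sum_{t=1}^T\|w^t\|^2\le\frac{C}{A}\Delta^2.\tag{26}$$

*Step 4: the primal distance.* Let $\hat\mu=\max_{t\le T}(\mu^t)^\circ$. Telescoping the squares of the entries gives
$$\|\hat\mu\|^2\le C\Delta^2+C\Delta\sum_{t\le T}\rho_t\le C\sqrt T\Delta^2.$$
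The function $p(v)=\max_i\hat\mu_ie^{-\eta\,\mathrm{dist}(v,i)}$ is $\eta$-regular and dominates $\hat\mu$. It satisfies $\|p\|^2\le CW\|\hat\mu\|^2$, and $\|p\|_\infty\le C$ by Theorem 1. By (20) and $\sqrt W/\delta\le X^{2/3}\le T^{2/3}$,
$$\sum_{t=1}^T\|(\mu^t)^\circ\|^2\le\langle p,U\rangle\le C\delta^{-1}\sqrt W\,T^{1/4}\Delta^2\le CT^{11/12}\Delta^2.$$
Also $\|\mu^t-\mu^*\|\le C(\|(\mu^t)^\circ\|+\rho_t)$ by (11). Combining these bounds with (26) and $T\ge A^4$, we get
$$\Delta_T^2\le\frac1T\sum_{t=1}^T\Delta_t^2\le CA^{-1/3}\Delta^2.$$
For a sufficiently large constant $A$ this is at most $\Delta^2/4$.

*Step 5: the gap.* Let $\mu'$ be the feasible point built from $\mu^t$. The simplex projection is nonexpansive, and feasibility implies $1-\mu_b'(x_b^*)\le\sum_{v\in b}(1-\mu_v'(x_v^*))$. So the upper bound exceeds the optimum by at most $C\|\mu^t-\mu^*\|_1$. The lower bound is $C$-Lipschitz in the $\ell_1$-norm and is exact at $\pi^t$. Hence $\mathrm{gap}^t\le C\sqrt{|\mathcal V|}\,\Delta_t$. Finally, comparison with $(\mu^*,\nu^*)$ gives $\Delta_0\le C\sqrt{|\mathcal V|}$. ∎

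**Proof of Theorem 3.** Choose $v$ as the site of $a$. Let $\nu^*$ be the bounded dual solution for $\theta'$ given after Lemma 1. Define $\tilde z^0$ to equal $z^{t-k}$ at sites within distance $3k$ of $v$, and $(\mu^*,\nu^*)$ elsewhere. Run FPD from $\tilde z^0$ with potentials $\theta'$.

One iteration uses only data within distance 3, so $\tilde\mu_a^k=\mu_a^t$. By Theorem 1, $\|\tilde z^0\|_\infty\le C$. The distance from $\tilde z^0$ to $(\mu^*,\nu^*)$ is therefore at most $C\sqrt{f(3k)}$. Theorem 2, applied with a larger constant in place of $B$, gives (7). ∎

**Proof of Theorem 4.** In this proof $C$ depends only on $K,d,\tau,\beta$, and not on $A$.

*Step 1: the margin.* Let $\mu$ be feasible. For a funnel node $u$, put $q_u=1-\mu_u(0)$. Let $V_u$ be the mass of the penalized entries at $u$ and on the arcs leaving $u$. On the $i$-th arc $u\to v$ we have $\mu_u(i)\le q_v+\mu_{uv}(i,0)$. Hence
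$$q_u\le V_u+\sum_{u\to v}q_v.$$
At most $2^J$ directed paths lead from $o$ to any node, so $\gamma q_o\le A\sum_uV_u$. Thus $\mu^*$ solves the relaxation of (9) with its first term omitted. By LP duality, that model has a nonnegative slack vanishing on $S$. Restoring the first term gives (3).

*Step 2: the iterates grow slowly.* Since $\theta=0$ on $S$, Proposition 1 applies with $\pi=0$. Put $\Phi_t=\|z^t-(\mu^*,0)\|_Q^2$. For either start, $\Phi_0\le C(N+A^2)\le CAN$. We have
$$-\langle\theta,\mu^k\rangle\le\gamma\,m_o(\mu^k),\qquad \tau\sum_{k=1}^t\big(m_o(\mu^k)-1\big)=\nu_o^0-\nu_o^t.$$
So (6) gives $\Phi_t\le\Phi_0+2\tau\gamma t+2\gamma(\sqrt{\Phi_0}+\sqrt{\Phi_t})$. Since $\gamma T=AN$ and $\gamma\le A\le N$,
$$\Phi_t\le CAN\qquad(t\le2T).\tag{27}$$

*Step 3: test vectors.* Let $v\ne o_J$ be a tree node, and let $e$ be the tree arc entering it. Give weight $2^{-j}$ to the four arcs of the $j$-th cycle, and weight $2^{-J}$ to the arcs of the tree path ending in $v$. All other arcs have weight zero. The total weight leaving $o$ is 1. Every arc of positive weight, except $e$, has exactly the total weight leaving its head.

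Define $y=y^v$ off $S$ as follows, with unlisted entries equal to zero.

- $y_u(i)$ is the weight of the $i$-th arc leaving $u$.
- If this arc $u\to u'$ has positive weight and differs from $e$, put $y_{uu'}(i,x')=y_{u'}(x')$ for $x'\ne0$, and $y_{uu'}(x,0)=y_u(x)$ for $x\notin\{0,i\}$.
- If this arc is $e$, put $y_e(i,1)=2^{-J}$.
- On every other edge of $\mathcal G$, put $y_{uu'}(x,0)=y_u(x)$ and $y_{uu'}(0,x')=y_{u'}(x')$ for $x,x'\ne0$.

Choose the entries on $S$ so that every block sums to zero.

Then $y^\circ\ge0$, $y$ vanishes on all penalized entries, and $m_a(y^\circ)\le2$ for all $a$. Moreover $\|y\|_1\le C(1+r2^{-J})$, and so $\|y\|^2\le CN$. The vector $Ly$ has only two nonzero entries. They equal $\pm2^{-J}$ and lie in the block $(v,e)$. Since $\delta(1+r2^{-J})\le2^{-J}$, every $\nu$ satisfies
$$\langle\sigma(\nu),y^v\rangle\le-2^{-J}\big(A-C-\sqrt2\,\|\nu_{ve}\|\big).\tag{28}$$
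The $N-1$ blocks $(v,e)$ are distinct. Hence, if $\|\nu\|^2\le CAN$ and $A$ is large, some $v$ has $\|\nu_{ve}\|\le C\sqrt A$ and
$$\langle\sigma(\nu),y^v\rangle\le-\gamma/2.\tag{29}$$

*Step 4: the first claim.* For $\pi\in\mathcal N$ we have $\langle\sigma(\pi),y^v\rangle\ge0$ for all $v$. By (28),
$$\operatorname{dist}(0,\mathcal N)\ge(A-C)\sqrt{(N-1)/2}.$$
By (27), $|\Delta_t-\operatorname{dist}(0,\mathcal N)|\le C\sqrt{AN}$ for $t\le2T$. For large $A$ this implies $\Delta_t>\Delta_0/2$.

Write $\sigma=\sigma(\nu^t)$, and choose $v$ as in (29). The optimum equals $\langle c,\nu^t\rangle+\langle\sigma,\mu^*\rangle$. Therefore
$$\mathrm{gap}^t\ge\sum_a\Big(\sigma_a(x_a^*)-\min_{x_a}\sigma_a(x_a)\Big)\ge-\tfrac12\langle\sigma,y^v\rangle\ge\gamma/4\ge\delta.$$

*Step 5: the second claim.* Suppose that $\mu^t>0$ on $S$ for all $t\in(T,2T]$. For these $t$ we have $s^t=0$ on $S$, and hence $\langle s^t,y^v\rangle\ge0$. Let $\bar\nu$ be the average of $\nu^t$ over this interval. Averaging (5) and using (27), we get for every $v$
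$$\langle\sigma(\bar\nu),y^v\rangle\ge-\frac{\|y^v\|\,\|\mu^{2T}-\mu^T\|}{\tau T}\ge-C\sqrt A\,2^{-J}.$$
Since $\|\bar\nu\|^2\le CAN$, this contradicts (29) for large $A$. ∎
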